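# Limits of Privacy-preserving PCA in the Weak-signal Regime: A Three-halves Law for the Eigenvalue Gaps

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the eigenvalues of a data set are close together, a private algorithm captures only slightly more variance than a random subspace. The number of samples that the exponential mechanism needs for a given gain was estimated in [1]. That estimate is linear in the gain and depends on the squared eigenvalue gaps. We study how far any ϵ-differentially private algorithm can improve on it, in an asymptotic weak-signal regime where the number of components grows faster than the square root of the dimension. For spiked spectra with a flat noise floor we find the optimal sample complexity with its exact leading constant. For spectra spread over their range we find it up to an absolute constant. In both cases it is quadratic in the gain, is governed by the 3/2 power of the gaps, and is a vanishing fraction of the estimate in [1]. The algorithms attaining these bounds are given the spectrum and are not computationally efficient.**

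## I. Introduction

Principal Component Analysis (PCA) replaces $d$-dimensional data by their projections onto a $k$-dimensional subspace. If the data describe individuals, the choice of subspace can reveal information about them. Differential privacy [2] limits this leakage, and its price can be measured by the number $n$ of individuals needed to capture a prescribed amount of variance.

The standard ϵ-private algorithm samples a subspace from the matrix Bingham distribution [3]. Its loss of variance is $\tilde O(kd/(n\epsilon))$, and packing lower bounds are known for PCA and low-rank approximation [3]–[5]. The optimal ϵ-private rates for releasing the whole covariance matrix were recently found in [6], with spectral error of order $d/(n\epsilon)$. Sharp asymptotics of the Bingham mechanism for fixed $k$ appear in [7], and rates for i.i.d. samples in [8], [9]. The worst-case upper bounds become vacuous when the range of the eigenvalues is much smaller than $d/(n\epsilon)$. The question is then how much can be gained over a random subspace, and constant-factor bounds on the loss do not answer it.

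Wei, Sarwate, Corander, Hero and Tarokh [1] examined nearly equal eigenvalues with growing $k$. They derived an asymptotic sample complexity for the Bingham mechanism that involves all the gaps through $\sum_{i<j}(\lambda_i-\lambda_j)^2$. In this paper we ask the same question of all ϵ-private algorithms. For example, let the covariance be a multiple of the identity plus $o(d)$ spikes $\gamma_i>0$. In the regime defined in Section II, we show that exceeding a random subspace by $G$ takes
$$(1+o(1))\,\frac{d^3G^2}{4\epsilon k(d-k)\big(\sum_i\gamma_i^{3/2}\big)^2}$$
samples, both as a necessary and as a sufficient condition.

The lower bound applies group privacy to a few eigenvectors at a time and combines the resulting constraints by optimal transport. The algorithm tilts the uniform distribution by a square root of the covariance. The key point is that its divergence then grows only linearly with the number of deleted records, which allows a correction to pure privacy with no loss in the leading constant.

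## II. Privacy-preserving PCA with a Weak Signal

The data matrix $X$ has columns $x_1,\dots,x_n\in\mathbb R^d$ with $\|x_i\|\le1$, and $A=XX^\top/n$. An algorithm is ϵ-private if replacing one column changes the probability of any event by a factor of at most $e^\epsilon$. It outputs an orthogonal projection $P$ of rank $k$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The letter $C$ denotes absolute constants.

Let $A$ have spectrum $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_d)$, with mean $\bar\lambda$ and range $\Delta=\lambda_1-\lambda_d>0$. Put
$$a_i=\lambda_i-\bar\lambda,\qquad \gamma_i=\lambda_i-\lambda_d,\qquad N_p=\sum_i|a_i|^p,\qquad \rho=(N_{3/2}/N_1)^2\le\Delta,$$
$$\chi=\frac{k(d-k)}{(d-1)(d+2)},\qquad \nu=\frac{2\chi}{d}.$$

The *gain* of $P$ is $\mathrm{tr}(AP)-k\bar\lambda$. It has mean zero for a uniformly random subspace. Let $\phi_U$ and $\phi_L$ be the sums of the $k$ largest and the $k$ smallest eigenvalues. As in [1], an algorithm is $(\tau,\eta)$-close if, with probability at least $1-\eta$, its gain is at least
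$$G_\tau=\phi_L+\tau(\phi_U-\phi_L)-k\bar\lambda .$$
In this notation the estimate of [1, Cor. 1] reads
$$n_B=\frac{2}{\epsilon\nu N_2}\Big(G_\tau-\sqrt{2\nu N_2}\;\mathrm{erf}^{-1}(2\eta-1)\Big).\tag{1}$$
We use (1) only for comparison.

Assume $\mathrm{tr}\,\Lambda<1$. Let $n^*$ be the least $n\ge 3d/(1-\mathrm{tr}\,\Lambda)$ for which some ϵ-private algorithm is $(\tau,\eta)$-close on every $X$ with spectrum $\Lambda$. The restriction on $n$ leaves room for rounding when we construct data. The algorithm may depend on $\Lambda$, but it must be private on all inputs.

Our bounds involve the transport cost
$$\mathcal T=\min_\pi\sum_{i,j}\pi_{ij}\sqrt{\lambda_i-\lambda_j}.$$
Here $\pi\ge0$ is indexed by the pairs with $a_i>0>a_j$, and has row sums $a_i$ and column sums $|a_j|$. Since $(\sqrt x+\sqrt y)/\sqrt2\le\sqrt{x+y}\le\sqrt x+\sqrt y$,
$$N_{3/2}/\sqrt2\le\mathcal T\le N_{3/2}.\tag{2}$$
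Thus $\mathcal T$ has the order of $d^{-1}\sum_{i<j}|\lambda_i-\lambda_j|^{3/2}$. We also use $\Psi(x)=\sum_{\lambda_i>x}a_i$ and $\mathcal E=(\int\Psi^2)^{1/2}$.

All parameters except $\eta$ may vary as $d\to\infty$, and $x\ll y$ means $x/y\to0$. We say that $n$ is in the *weak-signal regime* $\mathfrak D$ if $k\le d/2$, $\epsilon\le1$, $n(1-\mathrm{tr}\,\Lambda)\gg d$, and
$$\frac{d\log n}{k\rho}\ll n\epsilon\ll\frac{k\rho}{\Delta^2}.\tag{3}$$
In this regime $\chi\asymp k/d$, $\nu\asymp k/d^2$, and
$$(d/k)\log n\ll n\epsilon\rho\le n\epsilon\Delta\ll k.\tag{4}$$
In particular, $k\gg\sqrt{d\log n}$.

The lower bound covers two classes of spectra, where $c>0$ is any fixed constant.

- $\Lambda$ is *spread* if $N_1\ge cd\Delta$.
- $\Lambda$ is *spiked* if at least $cd$ eigenvalues equal $\lambda_d$ and only $o(d)$ lie strictly between $\lambda_d$ and $\bar\lambda$.

The second class contains a flat floor with $o(d)$ arbitrary spikes. It also contains two-level spectra whose lower level has multiplicity at least $cd$. For spiked spectra,
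$$\mathcal T_0:=\sum_ia_i\sqrt{\gamma_i}\;\le\;\mathcal T\;\le\;\sum_i|a_i|\sqrt{\gamma_i}\;\le\;\mathcal T_0+o(N_{3/2}).\tag{5}$$
The first two inequalities follow from $\sqrt{\gamma_i}-\sqrt{\gamma_j}\le\sqrt{\lambda_i-\lambda_j}\le\sqrt{\gamma_i}$. For the third, the two sums differ in $o(d)$ terms, each by at most $2|a_d|^{3/2}$, while $N_{3/2}\ge cd|a_d|^{3/2}$.

## III. Optimal Performance via Random Matrix Theory

We first bound the gain of every private algorithm. We then study a family of distributions on subspaces, make it private, and choose its parameter. The sample complexity follows in the last subsection.

Two standard facts are used throughout. If $\Pi$ is a uniformly random projection of rank $k$, and $M,N$ are symmetric with traceless parts $M_0,N_0$, then
$$\mathbb E\,\mathrm{tr}\big(M\Pi N(I-\Pi)\big)=\chi\,\mathrm{tr}(M_0N_0).\tag{6}$$
Orthogonal invariance gives the form of the right side. Summing over an orthonormal basis of symmetric matrices gives the constant.

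Next, if $f$ is $\ell$-Lipschitz on $SO(d)$ in Frobenius norm, then under Haar measure [10, Th. 5.17]
$$\mathbb P(|f-\mathbb Ef|>y)\le2\exp\big(-dy^2/(C\ell^2)\big).\tag{7}$$
This also applies to functions of a uniform $d\times k$ frame, and to functions on $O(d)$ that are unchanged by sign flips of columns.

### A. A Limit on Every Private Algorithm

**Proposition 1.** *Let $n$ be in $\mathfrak D$, let $\Lambda$ be spiked or spread, and fix $\theta>0$. For every integer $n_1$ with $3d/(1-\mathrm{tr}\,\Lambda)\le n_1\le n$, there is a random data matrix with $n_1$ columns and spectrum exactly $\Lambda$ on which every ϵ-private algorithm satisfies*
$$\mathbb P\big(\text{gain}\ge(1+\theta)\sqrt{2\nu n\epsilon}\;\mathcal T\big)=o(1),$$
*uniformly in $n_1$ and in the algorithm.*

The data are built from a partition of $\{1,\dots,d\}$ into blocks, to be chosen later. Let $b_i$ be the smallest eigenvalue in the block of $i$. Let $W$ be Haar distributed on $O(d)$. Put $V=WO$, where $O$ is independent of $W$ and block diagonal with independent Haar blocks. Denote the columns of $W$ and $V$ by $w_i$ and $v_i$.

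To *place mass $m$* on a unit vector $y$ means to include $\lceil n_1m\rceil$ equal multiples of $y$ whose outer products sum to $n_1m\,yy^\top$. These have norm at most one. We place mass $\lambda_d$ on each coordinate vector, mass $b_i-\lambda_d$ on $w_i$, and mass $\lambda_i-b_i$ on $v_i$. This uses at most $n_1\mathrm{tr}\,\Lambda+3d\le n_1$ columns, and the others are set to zero.

Since $b_i$ is constant on blocks, $A=V\Lambda V^\top$. The gain is therefore $\sum_ia_iu_i$, where $u_i=v_i^\top Pv_i-k/d$. Write $\bar u_H$ for the mean of $u_i$ over $i\in H$.

**Lemma 1.** *Consider at most $d$ pairs $(H,L)$. In each pair, $H$ and $L$ are disjoint nonempty subsets of one block, with $|L|\ge cd$ for a fixed $c>0$. Put*
$$s=\epsilon\sum_{i\in H\cup L}\lceil n(\lambda_i-b_i)\rceil+2\log d,$$
*and suppose that $s/|H|=o(k)$ uniformly. With probability $1-o(1)$, every pair satisfies*
$$|\bar u_H-\bar u_L|\le(1+o(1))\Big(1+\frac{|H|}{|L|}\Big)\sqrt{\frac{2\nu s}{|H|}},\tag{8}$$
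*and every vector $e$ with $\max_i|e_i|\le2\Delta$ satisfies*
$$\Big|\sum_ie_iu_i\Big|\le\sqrt{2\nu n\epsilon}\,\Big(C\Delta\big(d\textstyle\sum_i|e_i|\big)^{1/2}+o(d\Delta^{3/2})\Big).\tag{9}$$

*Proof.* Let $M$ be a traceless symmetric $b\times b$ matrix with $\|M\|\le1$. Let $\Pi$ project onto the span of a $b\times m$ standard Gaussian matrix $Y$. Then $\Pi$ is uniform and $\mathbb E[YY^\top\mid\Pi]=b\Pi$. Jensen's inequality, used as in [11], gives for $|z|<b/2$
$$\log\mathbb Ee^{z\,\mathrm{tr}(M\Pi)}\le-\frac m2\log\det\Big(I-\frac{2z}bM\Big)\le\frac{mz^2\|M\|_F^2/b^2}{1-2|z|/b}.$$
By the sub-gamma tail bound [12, Sec. 2.4], for every $s>0$,
$$\mathbb P\Big(|\mathrm{tr}(M\Pi)|>\frac{2\|M\|_F\sqrt{ms}+2s}{b}\Big)\le2e^{-s}.\tag{10}$$

We use group privacy, as in packing arguments [13]. To *erase* columns is to replace them by zeros. Any event concerning $(W,V,P)$ has probability at most $e^{\epsilon t}$ times its probability when $t$ specified columns are erased.

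Fix a pair and put $K=H\cup L$, $b=|K|$, $m=|H|$. Let $M$ be the traceless part of the compression of $P$ to the span of $(v_i)_{i\in K}$. Erase the columns placed on these vectors. Given $W$ and the other $v_i$, the vectors $(v_i)_{i\in K}$ are then a uniform basis of a fixed subspace, independent of $P$. So (10) applies to $m(\bar u_H-\bar u_K)$. In the original experiment, outside probability $2d^{-2}$,
$$|\bar u_H-\bar u_K|\le\frac{2\|M\|_F}{b}\sqrt{\frac sm}+\frac{2s}{mb}.\tag{11}$$

It remains to bound $\|M\|_F\le\|V_K^\top P_0V_K\|_F$. Here $V_K$ has the columns $(v_i)_{i\in K}$, and $P_0=P-(k/d)I$ has $\|P_0\|_F^2=k(d-k)/d$. Erase all $t_0\le nd\Delta+2d$ columns placed on the $w_i$ and $v_i$, so that $P$ is independent of $V$. By (4),
$$s_0:=\epsilon t_0+d\le2n\epsilon\Delta d=o(kd)$$
for large $d$. Formula (6), for rank $b$, gives
$$\mathbb E\|V_K^\top P_0V_K\|_F^2=(1+o(1))(b/d)^2\|P_0\|_F^2 .$$
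The norm is 2-Lipschitz in $V$. By (7), it exceeds its mean by more than $C\sqrt{s_0/d}=o(\sqrt k)$ with probability at most $2e^{-s_0}$. Hence, in the original experiment and outside probability $2e^{-d}$,
$$\|M\|_F/b\le(1+o(1))\sqrt{\nu/2}.$$
The last term of (11) is $o(\sqrt{\nu s/m})$ because $s/m=o(k)$. Also $\bar u_H-\bar u_L=(1+m/|L|)(\bar u_H-\bar u_K)$. A union bound over the pairs proves (8).

For (9), erase the same $t_0$ columns and apply (10) with $M=P_0$ and $s=s_0$ to each of the $2^d$ index sets $H$. With probability $1-o(1)$ in the original experiment, all of them satisfy
$$\Big|\sum_{i\in H}u_i\Big|\le\frac{2\sqrt{k|H|s_0}+2s_0}{d}\le\sqrt{2\nu n\epsilon\Delta}\,\big(C\sqrt{d|H|}+o(d)\big).$$
Apply this to $\{i:e_i>y\}$ and $\{i:e_i<-y\}$, integrate over $0<y<2\Delta$, and use the Cauchy–Schwarz inequality. ∎

*Proof of Proposition 1.* Suppose first that $\Lambda$ is spiked. Use a single block, the set $L=\{j:\lambda_j=\lambda_d\}$, and the pairs $(\{i\},L)$ for $i\notin L$. For such a pair,
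$$s\le n\epsilon\gamma_i+1+2\log d=n\epsilon(\gamma_i+o(\rho))=o(k).$$
The $a_i$ sum to zero and are constant on $L$. By (8),
$$\text{gain}=\sum_{i\notin L}a_i(u_i-\bar u_L)\le(1+o(1))\sqrt{2\nu n\epsilon}\,\Big(\sum_i|a_i|\sqrt{\gamma_i}+o(\sqrt\rho\,N_1)\Big).$$
Since $\sqrt\rho\,N_1=N_{3/2}$, the claim follows from (2) and (5).

Now suppose that $\Lambda$ is spread. Fix a large integer $J$ and an optimal plan $\pi$. Cut $(\bar\lambda,\bar\lambda+\Delta]$ into $J$ equal intervals, and $[\bar\lambda-\Delta,\bar\lambda)$ into $J^3$ equal intervals. Denote the nonempty index sets so obtained by $I$ and $L$, respectively. Let $\pi_{IL}$ be the mass sent from $I$ to $L$, let $a_I$ be the mean of $a_i$ on $I$, and put $D_{IL}=\min_{i\in I,j\in L}(\lambda_i-\lambda_j)$.

Call $L$ *large* if $|L|\ge d/J^4$, and then put $m_L=\lfloor|L|/J^2\rfloor$. From each $I$, attach $\lfloor\pi_{IL}/(a_Im_L)\rfloor$ subsets $H$ of size $m_L$ to each large $L$. All these subsets can be taken disjoint, because $\sum_L\pi_{IL}=a_I|I|$. Each large $L$ forms a block with its attached sets, and the remaining indices form one more block. Summing over attached sets, define
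$$\tilde a=\sum_Ha_Im_L\Big(\frac{\mathbf 1_H}{|H|}-\frac{\mathbf 1_L}{|L|}\Big).$$

Averaging $a$ within the intervals changes it by at most $d\Delta/J$ in $\ell_1$. The sets $L$ that are not large receive mass at most $d\Delta/J$. Rounding discards mass at most $\sum_{I,L}\Delta m_L\le d\Delta/J$. Each discarded unit of mass counts twice in $\ell_1$, so
$$\sum_i|a_i-\tilde a_i|\le5d\Delta/J,\qquad \max_i|\tilde a_i|\le\Delta .$$

For an attached pair, $\lambda_i-b_i$ is at most $\Delta/J^3$ on $L$ and at most $D_{IL}+2\Delta/J$ on $H$. Thus $s/|H|\le n\epsilon(D_{IL}+5\Delta/J)$ for large $d$. Apply (8) to $\sum\tilde a_iu_i$ and (9) to $e=a-\tilde a$. Since $\sum\pi_{IL}\sqrt{D_{IL}}\le\mathcal T\le d\Delta^{3/2}$ and $\sum\pi_{IL}\le d\Delta$, we obtain
$$\text{gain}\le\sqrt{2\nu n\epsilon}\,\big(\mathcal T+Cd\Delta^{3/2}/\sqrt J\big).$$
By (2) and Hölder's inequality, $\mathcal T\ge N_1^{3/2}/\sqrt{2d}\ge c^{3/2}d\Delta^{3/2}/\sqrt2$. Taking $J$ large completes the proof. ∎

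### B. The Angular Gaussian Distribution

Let $U$ be a uniform $d\times k$ orthonormal frame. For symmetric $\Theta$ with $\|\Theta\|<1$, put $\Sigma=(I-\Theta)^{-1}$. Let $Q_\Theta$ be the law of the projection onto the span of $\Sigma^{1/2}U$. This is the matrix angular central Gaussian distribution [14]. Its density with respect to the uniform law is
$$q_\Theta(UU^\top)=\det(I-\Theta)^{k/2}\det(I-U^\top\Theta U)^{-d/2}.$$
Unlike the Bingham density, it has an elementary normalization.

**Lemma 2.** *Let $k\le d/2$, and let $\Theta,\Theta_1,\Theta_2$ have operator norm at most $h\le1/10$. For $P\sim Q_\Theta$, put $Z(\Theta_j)=\log(q_{\Theta_j}/q_\Theta)(P)$ and $\bar Z=Z-\mathbb EZ$.*

*(a) $0\le-\mathbb EZ(\Theta_1)\le(1+Ch)\frac{d\chi}{4}\|\Theta_1-\Theta\|_F^2$.*

*(b) $\bar Z(\Theta_1)-\bar Z(\Theta_2)$ has sub-Gaussian norm at most $C\sqrt d\,\|\Theta_1-\Theta_2\|_F$.*

*(c) If $M$ is symmetric, traceless and commutes with $\Theta$, then*
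$$\mathbb E\,\mathrm{tr}(MP)=\chi\,\mathrm{tr}(M\Theta)+O\big(h^2k\|M\|_1/d\big),\qquad \mathrm{Var}\,\mathrm{tr}(MP)\le C\|M\|_F^2/d.$$

*Proof.* Represent $P$ as $\Sigma^{1/2}U(U^\top\Sigma U)^{-1}U^\top\Sigma^{1/2}$, and put $E=\Sigma^{1/2}(\Theta_1-\Theta)\Sigma^{1/2}$. Substitution gives
$$Z(\Theta_1)=\tfrac k2\log\det(I-E)-\tfrac d2\log\det(I-U^\top EU).$$
Expand both logarithms to second order. The linear terms cancel in expectation. By (6), $d\,\mathbb E\|U^\top EU\|_F^2=k\|E\|_F^2-d\chi\|E_0\|_F^2$. Hence
$$-\mathbb EZ(\Theta_1)=\tfrac{d\chi}4\|E_0\|_F^2+O(hk\|E\|_F^2).$$
The left side is a Kullback–Leibler divergence, so it is nonnegative. Since $k\asymp d\chi$ and $\|E\|_F\le\|\Theta_1-\Theta\|_F/(1-h)$, this proves (a).

The gradient of $\log\det(I-U^\top EU)$ in $U$ is $-2EU(I-U^\top EU)^{-1}$. On the convex set $\|U\|\le1$, this is a $C$-Lipschitz function of $E$ in Frobenius norm. So $Z(\Theta_1)-Z(\Theta_2)$ is $Cd\|\Theta_1-\Theta_2\|_F$-Lipschitz in $U$, and (7) gives (b).

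For (c), take $M$ and $\Theta$ diagonal and let $\Pi=UU^\top$. In operator norm, $(U^\top\Sigma U)^{-1}=I-U^\top\Theta U+O(h^2)$. Therefore
$$P_{ii}=\Pi_{ii}+\big(\Pi\Theta(I-\Pi)\big)_{ii}+O(h^2)\,\Pi_{ii}.$$
The mean follows from (6) and $\mathbb E\Pi_{ii}=k/d$. The variance follows from (7), because $U\mapsto P$ is $C$-Lipschitz. ∎

### C. A Correction to Pure Privacy

Call a map $F$ on the symmetric $d\times d$ matrices *admissible* if, for all $A$ and $B$,
$$\|F(A)-F(B)\|_F^2\le\min\Big\{\|A-B\|_1,\ \frac{K_0}\rho\|A-B\|_F^2\Big\},\qquad\|F(A)\|\le\sqrt\Delta,\tag{12}$$
where $K_0$ does not depend on $d$.

**Proposition 2.** *Let $n$ be in $\mathfrak D$, let $F$ be admissible, and fix $\theta\in(0,1)$. Put*
$$\Theta(A)=(1-\theta)\sqrt{\frac{4n\epsilon}{d\chi}}\;F(A).$$
*For large $d$, there is an ϵ-private algorithm whose output on every $X$ is within total variation distance $O(n^{-3})$ of $Q_{\Theta(A)}$.*

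Gaussian samples with a data-dependent covariance were used for approximate privacy in [15], [16]. Our correction draws on the extension of private densities in [17] and on constructions that examine only subsets of the data; see [18] and its references. We use different rates for the increase and the decrease of the density, which preserves the leading constant.

*Proof.* By (4), all the matrices $\Theta(\cdot)$ have norm at most $h=O(\sqrt{n\epsilon\Delta/k})=o(1)$. For symmetric $B$, write $q[B]=q_{\Theta(B/n)}$. For $R\subseteq[n]=\{1,\dots,n\}$, put $B_R=\sum_{i\in R}x_ix_i^\top$ and $q_R=q[B_R]$. Let $\kappa=\theta\epsilon/4$ and $\epsilon_1=(1-\theta)\epsilon+\kappa$. Define, pointwise in $P$,
$$g_S=\min_{R\subseteq S}e^{\epsilon_1|S\setminus R|}q_R,\qquad p_T=\max_{S\subseteq T}e^{-\kappa|T\setminus S|}g_S.$$
The algorithm samples from the density proportional to $p_{[n]}$.

*Step 1: the effect of one column.* If $i\in S$, restricting the minimum to sets without $i$ gives $g_S\le e^{\epsilon_1}g_{S\setminus\{i\}}$. Splitting the maximum according to whether $i\in S$ then gives
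$$e^{-\kappa}p_{[n]\setminus\{i\}}\le p_{[n]}\le e^{\epsilon_1}p_{[n]\setminus\{i\}}.$$
So replacing a column changes $p_{[n]}$ by a factor of at most $e^{\epsilon_1+\kappa}=e^{(1-\theta/2)\epsilon}$.

We will find an event $\mathcal G$ on which $p_{[n]}=q_{[n]}$, and off which both functions have integral $O(n^{-3})$. Then $\int p_{[n]}=1+O(n^{-3})$ for every $X$. Since $n^{-3}\ll\epsilon$, both claims follow.

*Step 2: a uniform deviation bound.* Draw $P$ from $q[B]$, and let $\bar Z$ be the centered value of $\log(q[B_1]/q[B])$, viewed as a process indexed by $B_1$. By Lemma 2(b) and (12), its increments have sub-Gaussian norm at most $\sigma\|B_1-B_2\|_F$, where
$$\sigma=O\Big(\sqrt{\frac{\epsilon d}{kn\rho}}\Big),\qquad\text{so that}\qquad\sigma\sqrt{\log n}=o(\kappa)\tag{13}$$
by (3).

We use Talagrand's comparison inequality [19, Ths. 8.5.5 and 8.6.1]. It applies to a process with such increments that vanishes at a base point, on a set of Gaussian width $w$ and radius $r$ about that point. It bounds the supremum of the absolute value by $C\sigma(w+ry)$ with probability at least $1-2e^{-y^2}$.

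Let $\mathcal C$ be a finite set of matrices $B+\sum_iz_ix_ix_i^\top$ with $\sum_i|z_i|\le2t$, all within Frobenius distance $r$ of $B$. Since $\|x_ix_i^\top\|_F\le1$, the set $\mathcal C\cup\{B\}$ has width at most $Ct\sqrt{\log n}$. Thus $Y=\max_{\mathcal C}|\bar Z|$ satisfies
$$\mathbb P\big(Y>C\sigma(t\sqrt{\log n}+ry)\big)\le2e^{-y^2},\qquad \mathbb Ee^{2Y}\le Ce^{C\sigma t\sqrt{\log n}+C\sigma^2r^2}.\tag{14}$$
Moreover $q[B_1]\le e^Yq[B]$ for all $B_1\in\mathcal C$, because $\mathbb EZ\le0$.

*Step 3: the good event.* Take $B=B_{[n]}$. Let $\mathcal G$ be the event that $|\bar Z(B_R)|\le\kappa(n-|R|)$ for all $R$. Apply (14) for each value $t=n-|R|$, with $r=t$ and $y=3\sqrt{\log n}$. With (13), this gives $\int_{\mathcal G^c}q_{[n]}\le2n^{-8}$.

Since $\|B_{[n]}-B_R\|_1\le t$, Lemma 2(a) and (12) give
$$0\le-\mathbb EZ(B_R)\le(1+Ch)(1-\theta)^2\epsilon t\le(1-\theta)\epsilon t .$$
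On $\mathcal G$ we therefore have $e^{-\epsilon_1t}\le q_R/q_{[n]}\le e^{\kappa t}$. The first inequality gives $g_{[n]}=q_{[n]}$. The second, together with $g_S\le q_S$, gives $p_{[n]}=q_{[n]}$.

*Step 4: the remaining mass.* We have
$$\int_{\mathcal G^c}p_{[n]}\le\sum_{t=0}^ne^{-\kappa t}\int_{\mathcal G^c}\max_{|R|=n-t}q_R .$$
It suffices to show that each term is $O(n^{-4})$.

Suppose that $\kappa t\le8\log n$. By (13), $\sigma^2t^2=o(\kappa t)$. The Cauchy–Schwarz inequality and (14) bound the integral by $(2n^{-8}\,\mathbb Ee^{2Y})^{1/2}\le Cn^{-4}e^{o(\kappa t)}$, as required.

Otherwise put $m=\lceil\kappa t/(8\log n)\rceil\le\kappa t/(4\log n)$, and use Maurey's sampling argument [19]. If $i_1,\dots,i_m$ are independent and uniform in $[n]\setminus R$, the matrix
$$B_{[n]}-\frac tm\sum_{l=1}^mx_{i_l}x_{i_l}^\top$$
has mean squared distance at most $t^2/m$ from $B_R$. So every $B_R$ is within distance $r=t/\sqrt m$ of one of at most $n^m\le e^{\kappa t/4}$ such centers.

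Apply (14) with each center as the base point. Here $\sigma^2r^2\le8\sigma^2t(\log n)/\kappa=o(\kappa t)$. The maximum of the densities assigned to one center thus has integral at most $Ce^{o(\kappa t)}$. The whole term is at most $Ce^{-\kappa t/2}\le Cn^{-4}$. ∎

### D. Choosing the Tilt

We say that $F$ has *value* $\mathcal V$ if there is a scalar function $f$ with $F(A)=f(A)$ for every $A$ of spectrum $\Lambda$, and $\sum_ia_if(\lambda_i)\ge\mathcal V$.

**Lemma 3.** *For every spectrum there are admissible maps with each of the following values.*

*(a) $\sqrt{1-\theta}\,(\mathcal T_0-\theta N_{3/2})$, for any fixed $\theta\in(0,1)$.*

*(b) $\max\{c_1N_{3/2},\mathcal E\}$, where $c_1>0$ is an absolute constant.*

Part (a) combines a regularized form of the Powers–Størmer inequality [20] with Minty's extension argument [21].

*Proof.* Let $A$ and $B$ have eigenpairs $(\alpha_i,y_i)$ and $(\beta_j,z_j)$. For scalar functions $f,g$,
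$$\langle f(A)-f(B),\,g(A)-g(B)\rangle=\sum_{i,j}\big(f(\alpha_i)-f(\beta_j)\big)\big(g(\alpha_i)-g(\beta_j)\big)\langle y_i,z_j\rangle^2.\tag{15}$$
In particular, inequalities between scalar increments carry over to Frobenius norms.

(a) Put $\mu=\theta^2\rho$, and let $R(A)=(A-\lambda_dI+\mu I)^{1/2}$ for $A\succeq\lambda_dI$. For two such matrices put
$$D=R(A)-R(B),\qquad S=R(A)+R(B),\qquad W=2\int_0^\infty e^{-sS}De^{-sS}\,ds .$$
From $-S\preceq D\preceq S$ we get $\|W\|\le1$. From $S\succeq2\sqrt\mu\,I$ we get $\|W\|_F\le\|D\|_F/(2\sqrt\mu)$. Since $SW+WS=2D$ and $A-B=(SD+DS)/2$, we have $\langle W,A-B\rangle=\|D\|_F^2$. For any decomposition $A-B=Y+Z$, it follows that
$$\|D\|_F^2\le\|Y\|_1+\frac{\|Z\|_F\|D\|_F}{2\sqrt\mu}\le\|Y\|_1+\theta\|D\|_F^2+\frac{\|Z\|_F^2}{16\theta\mu}.$$
So $F=\sqrt{1-\theta}\,(R-\sqrt\mu\,I)$ satisfies
$$\|F(A)-F(B)\|_F^2\le\psi(A-B),\qquad \psi(M):=\min_{Y+Z=M}\Big(\|Y\|_1+\frac{\|Z\|_F^2}{16\theta\mu}\Big).\tag{16}$$

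We extend $F$ to all symmetric matrices while keeping (16). Let $A$ be a new point, and take finitely many points $A_i$ with assigned values $F_i$. Choose optimal decompositions $A_i-A=Y_i+Z_i$. For probability weights $\omega_i$,
$$\begin{aligned}\min_\Phi\sum_i\omega_i\|\Phi-F_i\|_F^2&=\frac12\sum_{i,j}\omega_i\omega_j\|F_i-F_j\|_F^2\\&\le\frac12\sum_{i,j}\omega_i\omega_j\Big(\|Y_i\|_1+\|Y_j\|_1+\frac{\|Z_i-Z_j\|_F^2}{16\theta\mu}\Big)\le\sum_i\omega_i\psi(A_i-A).\end{aligned}$$
By the minimax theorem, the balls $\|\Phi-F_i\|_F^2\le\psi(A_i-A)$ have a common point. By compactness, so do the balls for all assigned points, and we take such a point as $F(A)$. Repeat this along a countable dense set and extend by continuity.

Finally, truncate the eigenvalues of $F$ to $[-\sqrt\Delta,\sqrt\Delta]$. By (15) this preserves (16), and it leaves $F$ unchanged on matrices of spectrum $\Lambda$. Now (16) implies (12). The stated value follows from $\sum_i a_i=0$ and
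$$\sum_ia_i\sqrt{\gamma_i+\mu}\ge\mathcal T_0-\sqrt\mu\,N_1=\mathcal T_0-\theta N_{3/2}.$$

(b) Let $g(y)=\mathrm{sgn}(y)\sqrt{|y|}$. Ricard's theorem [22], with $p=1$ and $q=2$, gives an absolute constant $C_R\ge1$ such that
$$\|g(A)-g(B)\|_F^2\le C_R\|A-B\|_1.$$
It is stated on the unit ball and extends to all symmetric matrices by homogeneity. With $y=x-\bar\lambda$ and $\mu=\rho/4$, take
$$f(x)=C_R^{-1/2}\,\mathrm{sgn}(y)\Big(\sqrt{\min(|y|,\Delta)+\mu}-\sqrt\mu\Big).$$
Then $0\le f'(x)\le C_R^{-1/2}\min\{g'(y),\rho^{-1/2}\}$, so $A\mapsto f(A)$ is admissible by (15). It has value $C_R^{-1/2}(N_{3/2}-\sqrt\mu\,N_1)=c_1N_{3/2}$, where $c_1=C_R^{-1/2}/2$.

If $\mathcal E>c_1N_{3/2}$, take instead $f(x)=\mathcal E^{-1}\int_{-\infty}^x\Psi$, and let $g(x)=\int_{-\infty}^x(f')^2\in[0,1]$. By the Cauchy–Schwarz inequality, $(f(x)-f(y))^2\le(x-y)(g(x)-g(y))$. Hence (15) gives
$$\|f(A)-f(B)\|_F^2\le\langle A-B,\,g(A)-g(B)\rangle\le\|A-B\|_1 .$$
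Also $|f'|\le N_1/\mathcal E\le1/(c_1\sqrt\rho)$. Since $\Psi$ vanishes outside $[\lambda_d,\lambda_1]$, we have $|f|\le\sqrt\Delta$. The map is therefore admissible, with value $\int f'\Psi=\mathcal E$. ∎

### E. The Optimal Sample Complexity

We can now state the main result.

**Theorem 1.** *Fix $\eta\in(0,1)$. Suppose that $G_\tau>0$ and that*
$$n_0=\frac{G_\tau^2}{2\nu\epsilon\,\mathcal T^2}=\frac{d(d-1)(d+2)\,G_\tau^2}{4\epsilon\,k(d-k)\,\mathcal T^2}$$
*is in the regime $\mathfrak D$.*

*(i) If $\Lambda$ is spiked or spread, then $n^*\ge(1-o(1))\,n_0$.*

*(ii) If $\Lambda$ is spiked, then $n^*=(1+o(1))\,n_0$.*

*(iii) For every $\Lambda$, $n^*\le(1+o(1))\min\{C,\mathcal T^2/\mathcal E^2\}\,n_0$, with $C$ an absolute constant.*

*(iv) For every $\Lambda$, the estimate (1) satisfies*
$$\frac{n_0}{n_B}=(1+o(1))\frac{G_\tau N_2}{4\mathcal T^2}=o(k/d).$$

*Proof.* Any $n\asymp n_0$ is also in $\mathfrak D$, and $G_\tau=\sqrt{2\nu n_0\epsilon}\,\mathcal T$.

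Apply Proposition 1 with $n=\lfloor n_0/(1+\theta)^2\rfloor$. For every allowed sample size up to $n$ and every ϵ-private algorithm, some data matrix with spectrum $\Lambda$ gives success probability $o(1)$. As $\theta$ is arbitrary, this proves (i).

For the upper bounds, run the algorithm of Proposition 2 with a map of value $\mathcal V$. Apply Lemma 2(c) with $M=A-\bar\lambda I$. Under $Q_{\Theta(A)}$, the gain has mean at least
$$(1-\theta)\sqrt{2\nu n\epsilon}\;\mathcal V-O(n\epsilon\Delta N_1/d).$$
Relative to $\sqrt{2\nu n\epsilon}\,N_{3/2}$, the error term is $O(\sqrt{n\epsilon\Delta^2/(k\rho)})$, which tends to zero by (3).

Since $N_2\le\sqrt\Delta\,N_{3/2}$ and $N_{3/2}\ge(\Delta/2)^{3/2}$,
$$N_2\le CN_{3/2}^2/\Delta.\tag{17}$$
The variance of the gain is at most $CN_2/d$, which is $o(\nu n\epsilon N_{3/2}^2)$ by (4) and (17). So with probability $1-o(1)$ the private algorithm has gain at least
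$$\sqrt{2\nu n\epsilon}\,\big((1-\theta)\mathcal V-o(\mathcal T)\big).$$
Lemma 3(a) with (5) now gives (ii), and Lemma 3(b) with (2) gives (iii), on taking $\theta$ small. In (iii) the sample size used is of order $n_0$. Indeed $\mathcal E\le\mathcal T$, because the function $f=\mathcal E^{-1}\int\Psi$ satisfies $f(x)-f(y)\le\sqrt{x-y}$ for $x>y$.

Finally, (4) and (17) give $G_\tau^2\gg\nu N_2$, so $n_B\sim2G_\tau/(\epsilon\nu N_2)$. This gives the first equality in (iv). The second follows from
$$G_\tau N_2/\mathcal T^2\le C\sqrt{\nu n_0\epsilon\Delta}=o(k/d).\qquad∎$$

## IV. Examples and Discussions

*Two levels.* Let $k=d/2$, let half of the eigenvalues equal $1/d$ and half equal $1/(2d)$, and keep $\epsilon$ fixed. This spectrum lies in the asymptotic regime of [1]. A random subspace attains $\tau\approx1/2$, so put $\tau=1/2+\xi$. Theorem 1 applies when $\sqrt{(\log d)/d}\ll\xi\ll1$, and gives
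$$n^*\sim\frac{8d^2\xi^2}{\epsilon},\qquad n_B\sim\frac{16d^2\xi}{\epsilon}.$$
The estimate of [1] can thus be improved by the factor $2/\xi$, and asymptotically by no more. Near the lower end of the range, the sample size falls from $d^{3/2}$ to $d$, up to logarithmic factors.

*Few spikes.* Suppose that only $r=o(d)$ of the $\gamma_i$ are nonzero. By Chebyshev's sum inequality, $(\sum\gamma_i)(\sum\sqrt{\gamma_i})\le r\sum\gamma_i^{3/2}$. Hence (5) gives $\mathcal T\sim\sum\gamma_i^{3/2}$, which yields the formula in the Introduction.

It follows that the squared gaps do not determine the optimal sample size. Replace $r$ equal spikes by $16r$ spikes of one quarter the height, keeping the required gain fixed. Within $\mathfrak D$, this leaves $n_B$ asymptotically unchanged and divides $n^*$ by four.

*Equally spaced eigenvalues.* This spectrum is spread. Transporting each eigenvalue to its mirror image attains the lower bound in (2). Evaluating the limiting integrals gives
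$$\mathcal T^2\sim\tfrac{2}{25}d^2(\Delta/2)^3,\qquad\mathcal E^2\sim\tfrac1{15}d^2(\Delta/2)^3 .$$
Within $\mathfrak D$, the optimal sample size therefore lies between $(1-o(1))n_0$ and $(6/5+o(1))n_0$.

Several questions remain. We have not found the exact constant for general spread spectra. For spectra that are neither spiked nor spread, we have proved only the upper bound on $n^*$. Bounded $k$ lies outside $\mathfrak D$. Finally, the algorithm examines exponentially many subsets of the data, and we do not know whether the same gain can be reached in polynomial time.

## V. Conclusion

We studied the best performance of ϵ-private PCA in a weak-signal regime with many principal components and a known spectrum. The optimal sample complexity was found with its leading constant for spiked spectra, and up to an absolute constant for spread spectra. As in [1], it depends on all the eigenvalue gaps. They enter, however, through a transport cost comparable to the sum of their 3/2 powers, and the sample size is a vanishing fraction of the estimate for the Bingham mechanism.

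## References

[1] L. Wei, A. D. Sarwate, J. Corander, A. Hero, and V. Tarokh, "Analysis of a privacy-preserving PCA algorithm using random matrix theory," in Proc. IEEE GlobalSIP, 2016.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in Proc. TCC, 2006.

[3] K. Chaudhuri, A. D. Sarwate, and K. Sinha, "A near-optimal algorithm for differentially-private principal components," *J. Mach. Learn. Res.*, vol. 14, 2013.

[4] M. Kapralov and K. Talwar, "On differentially private low rank approximation," in Proc. SODA, 2013.

[5] O. Mangoubi, Y. Wu, S. Kale, A. Thakurta, and N. K. Vishnoi, "Private matrix approximation and geometry of unitary orbits," in Proc. COLT, 2022.

[6] T. d'Orsi, G. Novikov, and W. McKelvie, "Settling pure differentially private covariance estimation," arXiv:2612.11336, 2026.

[7] Y. Yun and R. Dudeja, "High-dimensional asymptotics of differentially private PCA," arXiv:2511.07270, 2025.

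[8] T. T. Cai, D. Xia, and M. Zha, "Optimal differentially private PCA and estimation for spiked covariance matrices," arXiv:2401.03820, 2024.

[9] J. Düngler and A. Sanyal, "Optimal rates for adaptive private k-PCA," arXiv:2611.12419, 2026.

[10] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups.* Cambridge Univ. Press, 2019.

[11] J. A. Tropp, "A comparison principle for functions of a uniformly random subspace," *Probab. Theory Related Fields*, vol. 153, 2012.

[12] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities.* Oxford Univ. Press, 2013.

[13] M. Hardt and K. Talwar, "On the geometry of differential privacy," in Proc. STOC, 2010.

[14] Y. Chikuse, "The matrix angular central Gaussian distribution," *J. Multivar. Anal.*, vol. 33, 1990.

[15] J. Blocki, A. Blum, A. Datta, and O. Sheffet, "The Johnson–Lindenstrauss transform itself preserves differential privacy," in Proc. FOCS, 2012.

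[16] D. Alabi, P. K. Kothari, P. Tankala, P. Venkat, and F. Zhang, "Privately estimating a Gaussian: Efficient, robust and optimal," in Proc. STOC, 2023.

[17] C. Borgs, J. Chayes, A. Smith, and I. Zadik, "Private algorithms can always be extended," arXiv:1810.12518, 2018.

[18] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke, "Privately evaluating untrusted black-box functions," arXiv:2503.19268, 2025.

[19] R. Vershynin, *High-Dimensional Probability.* Cambridge Univ. Press, 2018.

[20] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Comm. Math. Phys.*, vol. 16, 1970.

[21] G. J. Minty, "On the extension of Lipschitz, Lipschitz–Hölder continuous, and monotone functions," *Bull. Amer. Math. Soc.*, vol. 76, 1970.

[22] É. Ricard, "Hölder estimates for the noncommutative Mazur maps," *Arch. Math.*, vol. 104, 2015.
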